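\documentclass[11pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,hyperref}

\newtheorem{THEO}{Theorem}
\newtheorem{ASSM}[THEO]{Assumption}
\newtheorem{CORO}[THEO]{Corollary}
\newtheorem{LEMM}[THEO]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cp}{c_{\mathrm{prox}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\alg}{alg}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{A Splitting Method for Generalized Log-det Semidefinite Programming\\
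with Square-Root Dependence on the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\kappa$ bound the condition number of the solution of a log-det semidefinite program of order $n$. The Hessian of the log-det term can have condition number $\kappa^2$. The linear rates of gradient methods are therefore governed by $\kappa^2$, and those of accelerated methods by $\kappa$. We give a splitting method that attains relative error $\varepsilon$ in $O(\sqrt{\kappa}\log(\kappa/\varepsilon))$ iterations. The bound is global, does not depend on $n$, and holds for every convex regularizer. An iteration consists of $O(n^3)$ operations and one projection in a metric that weights a matrix from one side only. A randomized procedure computes this projection from Euclidean ones. As a result, the graphical lasso with a correlation matrix and penalty $\lambda\le1$ is solved to high accuracy in $\widetilde O(n^3\sqrt{\kappa/\lambda})$ operations, and in $\widetilde O(n^4/\lambda)$ operations whatever its conditioning. We also prove that the factor $\sqrt\kappa$ is optimal in a class of methods that may solve $n$ lasso problems exactly in every iteration.
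\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the complexity of the generalized log-determinant semidefinite programming (SDP) problem of Namchaisiri and Yamashita~\cite{NY}:
\begin{equation}\label{primal}
\begin{split}
\min_{X\in\Sn}&\ \ f(X):=C\bullet X-\mu\log\det X+\sum_{h=1}^H\lambda_h\|\mathcal Q_h(X)\|_{p_h}\\
\mbox{s.t.}&\ \ \mathcal A(X)=b,\ X\succ0 .
\end{split}\tag{$\mathcal P$}
\end{equation}
Here $\Sn$ is the space of symmetric matrices of order $n$, $C\in\Sn$, and $A\bullet B=\tr(A^\top B)$. The maps $\mathcal A$ and $\mathcal Q_h$ are linear, $\mu>0$, $\lambda_h\ge0$ and $1\le p_h\le\infty$. After dividing the objective by $\mu$, we take $\mu=1$.

The best-known case of \eqref{primal} is
\begin{equation}\label{l1}
\begin{split}
\min_{X\in\Sn}&\ \ C\bullet X-\log\det X+\lambda\sum_{i,j}|X_{ij}|\\
\mbox{s.t.}&\ \ X_{ij}=0\ \ ((i,j)\in\Omega),\ X\succ0,
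\end{split}
\end{equation}
where $\Omega$ is a symmetric set of off-diagonal positions. It is called covariance selection~\cite{Dempster} when $\lambda=0$, and the graphical lasso~\cite{BEA,FHT} when $\Omega=\emptyset$. Other choices of $\mathcal Q_h$ give block regularization~\cite{Duchi}, multi-task learning~\cite{Honorio} and hidden clustering~\cite{Lin}.

Suppose that the solution satisfies $\alpha I\preceq X^*\preceq\beta I$, and put $\kappa:=\beta/\alpha$. Between these bounds, the Hessian $X^{-1}\otimes X^{-1}$ of $-\log\det X$ has condition number up to $\kappa^2$. Accordingly, the contraction factor that Guillot et al.~\cite{GISTA} proved for the proximal gradient method is at best $1-2/(1+\kappa^2)$. For fixed $\kappa$, d'Aspremont et al.~\cite{ABE} obtained $O(n^{4.5}/\varepsilon)$ operations by smoothing, and Lu~\cite{Lu} reduced the dependence on $\varepsilon$ to $\varepsilon^{-1/2}$. If $-\log$ is continued quadratically outside $[\alpha,\beta]$, accelerated gradient methods~\cite{Nes13} and Douglas--Rachford splitting~\cite{GB} need $\widetilde O(\kappa)$ iterations, hence $\widetilde O(\kappa n^3)$ operations for \eqref{l1}. To our knowledge, this is the best published linear rate that is global and independent of $n$.

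Proximal Newton methods~\cite{QUIC,TKC} converge faster locally. However, their subproblems couple all entries through the Hessian above, and their global bounds grow with the initial objective gap. For quadratic problems, Zhang and White~\cite{ZW} found that GMRES often gains a further square root over the alternating direction method of multipliers (ADMM), though not in the worst case.

The dual spectral projected gradient (DSPG) method was designed for \eqref{l1} by Nakagaki et al.~\cite{NFKY} and carried over to \eqref{primal} in \cite{NY}, where its convergence is studied without a rate. The authors of \cite{NY} close with the observation that the Cholesky factorization dominates their running time, so that a more expensive projection would be affordable. This suggests the question that we answer here: how many factorizations can a better projection save?

We project in a norm of the form $\tr(A^\top MA)^{1/2}$, in which $M$ acts on one side of $A$ only. Such a norm removes one of the two factors $\kappa$ from the Hessian, and it does not couple the columns of $A$. The difficulty is that the right $M$ depends on $X^*$. We show that it can be taken from the current iterate, however far that is from $X^*$, if progress is measured by the symmetrized Kullback--Leibler divergence. Our results are the following.
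\begin{itemize}
\item Algorithm~\ref{alg} solves \eqref{primal} to relative error $\varepsilon$ in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations (Theorem~\ref{thm:main}). The norms may be replaced by any closed convex function, such as the squared norms proposed for future work in \cite{NY}.
\item If the Euclidean proximal map of the nonsmooth part costs $\widetilde O(n^2)$, the expected total cost is $\widetilde O(n^3\sqrt{\kappa\bar\kappa})$, where $\bar\kappa\le\kappa$ bounds $\tr X^*\tr (X^*)^{-1}/n^2$ (Theorem~\ref{thm:cost}). For \eqref{l1} with a correlation matrix $C$ and $0<\lambda\le1$, this gives $\widetilde O(n^3\sqrt{\kappa/\lambda})$, and $\widetilde O(n^4/\lambda)$ with no assumption on $X^*$ (Corollary~\ref{cor:glasso}). With the same a priori eigenvalue bounds, acceleration gives $\widetilde O(n^5/\lambda)$.
\item The order $\sqrt\kappa\log(1/\varepsilon)$ is necessary for \eqref{l1} in a class that contains DSPG, accelerated gradient methods, ADMM, and Algorithm~\ref{alg} with exact projections (Theorem~\ref{thm:lower}).
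\end{itemize}

Several ingredients are borrowed. Our inner iteration is a form of the projective splitting of Eckstein and Svaiter~\cite{ES}. Restarting from an average is a standard way to obtain a linear rate; see \cite{AHLL}. One-sided metrics occur in Bures--Wasserstein geometry, whose effect on conditioning is studied in \cite{HMJG}. Lasso subproblems for single columns go back to \cite{BEA,FHT}. Sections~\ref{sec:cost} and \ref{sec:lower} name the sources of their own techniques.

Section~\ref{sec:method} states the method and Section~\ref{sec:conv} proves its rate. Section~\ref{sec:cost} counts arithmetic operations, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} concludes.

\subsection{Notation and symbols}

The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_{\op}$, and $\sym A:=(A+A^\top)/2$. For $M\succ0$ we set
\[
\|A\|_M^2:=\tr(A^\top MA)\quad(A\in\R^{n\times n}),\qquad
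\LC_M(A):=\tfrac12(MA+AM)\quad(A\in\Sn).
\]
In an eigenbasis of $M$, with eigenvalues $\omega_i$, the map $\LC_M$ multiplies the entry $(i,j)$ by $(\omega_i+\omega_j)/2\ge\sqrt{\omega_i\omega_j}$. It is therefore easy to invert, and
\begin{equation}\label{amgm}
A\bullet M^{1/2}AM^{1/2}\le A\bullet\LC_M(A)=\|A\|_M^2\qquad(A\in\Sn).
\end{equation}
We write $\prox_{g}(A):=\argmin_B\{g(B)+\frac12\|B-A\|^2\}$.

Operation counts refer to real arithmetic and classical dense linear algebra. A matrix product or an eigenvalue decomposition is charged $O(n^3)$ operations, and so are the two scalar equations in the restart map below. The symbol $\widetilde O$ hides logarithmic factors, including $\log(1/\varepsilon)$.

\section{The proposed method}\label{sec:method}

\begin{ASSM}\label{assm}
Problem \eqref{primal} has an optimal solution $X^*$. With $Z^*:=(X^*)^{-1}$, we know positive numbers $\alpha,\beta,\tau_X,\tau_Z$ such that
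\[
\alpha I\preceq X^*\preceq\beta I,\qquad \tr X^*\le\tau_X,\qquad\tr Z^*\le\tau_Z .
\]
\end{ASSM}

The solution is unique by strict convexity. We put $\kappa:=\beta/\alpha$ and $\bar\kappa:=\tau_X\tau_Z/n^2\ge1$. The choice $\tau_X=n\beta$, $\tau_Z=n/\alpha$ is always valid and gives $\bar\kappa=\kappa$. Better trace bounds matter only for the operation counts of Section~\ref{sec:cost}.

For $X\in\Sn$, let $\phi(X):=C\bullet X+\sum_h\lambda_h\|\mathcal Q_h(X)\|_{p_h}$ if $\mathcal A(X)=b$, and $\phi(X):=+\infty$ otherwise. We extend $\phi$ to a closed convex function on $\R^{n\times n}$ with $\phi(B^\top)=\phi(B)$. One may always set $\phi=+\infty$ outside $\Sn$. For \eqref{l1} we instead use
\begin{equation}\label{phil1}
\phi(B)=C\bullet B+\lambda\sum_{i,j}|B_{ij}|\quad\text{if $B$ vanishes on $\Omega$},\qquad\phi(B)=+\infty\quad\text{otherwise}.
\end{equation}
Section~\ref{sec:conv} uses only that $\phi$ is closed, convex and invariant under transposition.

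Convexity and the optimality of $X^*$ give $\phi(B)\ge\phi(\sym B)\ge\phi(X^*)+Z^*\bullet(B-X^*)$. Thus $Z^*\in\partial\phi(X^*)$, and
\begin{equation}\label{mono}
(B-X^*)\bullet(W-Z^*)\ge0\qquad\text{whenever }W\in\partial\phi(B).
\end{equation}

For $M\succ0$ and $U,V\in\Sn$, the \emph{metric projection} is
\begin{equation}\label{proj}
\mathcal B_M(U,V):=\argmin_{B\in\R^{n\times n}}\Big\{\phi(B)-V\bullet B+\tfrac12\|B-U\|_M^2\Big\}.
\end{equation}
Its value $B$ is characterized by $W:=V+M(U-B)\in\partial\phi(B)$. If $\phi$ is the support function of a closed convex set, as in \eqref{phil1}, then $W$ is the projection of $V+MU$ onto that set in the norm $\|\cdot\|_{M^{-1}}$. This is the counterpart of the Euclidean projection in DSPG. For \eqref{phil1}, problem \eqref{proj} splits into $n$ independent lasso problems with Gram matrix $M$, one for each column.

We also need a \emph{restart map} $\RC$. It keeps the eigenvectors of a matrix $Y\succ0$ and changes its eigenvalues in three steps.
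\begin{enumerate}
\item Let $Y_1:=(Y^{-1}+s_1I)^{-1}$, with the least $s_1\ge0$ such that $\tr Y_1\le\tau_X$.
\item Let $Y_2:=Y_1+s_2I$, with the least $s_2\ge0$ such that $\tr Y_2^{-1}\le\tau_Z$.
\item Obtain $\RC(Y)$ by moving each eigenvalue of $Y_2$ to the nearest point of $[\alpha,\beta]$.
\end{enumerate}

\begin{algorithm}[H]
\caption{Splitting in a one-sided metric for generalized log-det SDP}\label{alg}
\begin{description}
\item[Step 0.] Choose $\varepsilon\in[0,1]$ and $\bar X^0$ with $\alpha I\preceq\bar X^0\preceq\beta I$. Set $T:=\lceil8\sqrt\kappa\,\rceil$ and $l:=0$.

\item[Step 1.] Set $X^l:=\RC(\bar X^l)$, $Z^l:=(X^l)^{-1}$ and
\[
\eta_l:=\alpha^{-1}\big\|\prox_{\alpha\beta\phi}(X^l+\alpha\beta Z^l)-X^l\big\| .
\]
If $\eta_l<\varepsilon/3$, return $X^l$.

\item[Step 2.] Set $M:=Z^l/\sqrt{\alpha\beta}$, $N:=M^{1/2}$, $U_0:=X^l$ and $V_0:=Z^l$. For $t=0,\dots,T-1$:
\begin{itemize}
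\item[(a)] Compute an approximation $B_t$ of $B_t^\circ:=\mathcal B_M(U_t,V_t)$ such that
\begin{equation}\label{tol}
\E_t\|B_t-B_t^\circ\|_M^2\le(10T)^{-2}\,\|U_t-B_t^\circ\|_M^2 ,
\end{equation}
and set $W_t:=V_t+M(U_t-B_t)$.
\item[(b)] Find $X_t\succ0$ with $NX_tN-X_t^{-1}=NU_tN-V_t$, and set $Z_t:=X_t^{-1}$.
\item[(c)] Set
\[
U_{t+1}:=U_t-\LC_M^{-1}(\sym W_t-Z_t),\qquad
V_{t+1}:=V_t-\LC_{M^{-1}}^{-1}(\sym B_t-X_t).
\]
\end{itemize}

\item[Step 3.] Set $\bar X^{l+1}:=\frac1T\sum_{t=0}^{T-1}X_t$, increase $l$ by one, and go to Step 1.
\end{description}
\end{algorithm}

We call one pass through (a)--(c) an \emph{iteration}, and one pass through Steps 1--3 a \emph{cycle}. In \eqref{tol}, $\E_t$ is the expectation conditional on everything computed before $B_t$. If the projection is computed deterministically, all expectations below can be omitted.

Step 2(b) has a closed form. With $Y:=N^{1/2}U_tN^{1/2}-N^{-1/2}V_tN^{-1/2}$ and $\tilde X:=N^{1/2}X_tN^{1/2}$, the equation reads $\tilde X-\tilde X^{-1}=Y$. Its unique positive definite solution is $\tilde X=\frac12\big(Y+(Y^2+4I)^{1/2}\big)$. Apart from the projection, an iteration therefore costs $O(n^3)$ operations.

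\section{Convergence analysis}\label{sec:conv}

For $X\succ0$ and $Z=X^{-1}$, we measure the error by
\[
J(X):=-(X-X^*)\bullet(Z-Z^*)=X\bullet Z^*+X^{-1}\bullet X^*-2n .
\]
This is twice the sum of the two Kullback--Leibler divergences between the centered Gaussian laws with precision matrices $X$ and $X^*$. It is a convex function of $X$. If $y_1,\dots,y_n$ are the eigenvalues of $X^{-1}X^*$, then $J(X)=\sum_i(y_i+y_i^{-1}-2)\ge\sum_i(\log y_i)^2$. Hence $J(X)\le\varepsilon^2$ implies $e^{-\varepsilon}X^*\preceq X\preceq e^{\varepsilon}X^*$.

Lemma~\ref{lem:J} bounds the distance to $(X^*,Z^*)$ at the start of a cycle in terms of $J$, and Lemma~\ref{lem:restart} treats the restart map. Lemmas~\ref{lem:step} and \ref{lem:cycle} bound $J$ at the end of the cycle in terms of that distance. Lemma~\ref{lem:stop} justifies the stopping test, and Theorem~\ref{thm:main} collects these facts.

\begin{LEMM}\label{lem:J}
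For every $X\succ0$ and $Z=X^{-1}$,
\begin{equation}\label{key}
\|X-X^*\|_Z^2\le\beta J(X),\qquad\|Z-Z^*\|_X^2\le\alpha^{-1}J(X).
\end{equation}
If moreover $\alpha I\preceq X\preceq\beta I$, then
\begin{equation}\label{frob}
\alpha^2J(X)\le\|X-X^*\|^2\le\beta^2J(X),\qquad\|Z-Z^*\|^2\le\alpha^{-2}J(X),\qquad J(X)\le n\kappa .
\end{equation}
\end{LEMM}

\begin{proof}
Take spectral decompositions $X=\sum_ix_iu_iu_i^\top$ and $X^*=\sum_j\xi_jv_jv_j^\top$. Then
\[
u_i^\top(X-X^*)v_j=(x_i-\xi_j)\,u_i^\top v_j,\qquad
u_i^\top(Z-Z^*)v_j=(x_i^{-1}-\xi_j^{-1})\,u_i^\top v_j .
\]
The matrices $u_iv_j^\top$ form an orthonormal basis of $\R^{n\times n}$, so
\begin{equation}\label{Jij}
J(X)=\sum_{i,j}J_{ij},\qquad J_{ij}:=(u_i^\top v_j)^2\,\frac{(x_i-\xi_j)^2}{x_i\xi_j}\ge0 .
\end{equation}
In the same basis,
\begin{align*}
\|X-X^*\|_Z^2&=\sum_{i,j}\xi_jJ_{ij},&\|Z-Z^*\|_X^2&=\sum_{i,j}\xi_j^{-1}J_{ij},\\
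\|X-X^*\|^2&=\sum_{i,j}x_i\xi_jJ_{ij},&\|Z-Z^*\|^2&=\sum_{i,j}(x_i\xi_j)^{-1}J_{ij}.
\end{align*}
These identities give all claims but the last. That one follows from $\sum_{i,j}(u_i^\top v_j)^2=n$ and $(x_i-\xi_j)^2\le\kappa x_i\xi_j$.
\end{proof}

The weights in the first two identities do not involve the eigenvalues of $X$. This is why our rate is global.

\begin{LEMM}\label{lem:restart}
For every $Y\succ0$ we have $J(\RC(Y))\le J(Y)$, $\tr\RC(Y)\le3\tau_X$ and $\tr\RC(Y)^{-1}\le2\tau_Z$.
\end{LEMM}

\begin{proof}
Let $P_s:=(Y_1+sI)^{-1}$. For $0\le s<s_2$ we have $\tr P_s>\tau_Z\ge\tr Z^*$. The Cauchy--Schwarz inequality gives $(\tr P_s)^2\le(P_s^2\bullet X^*)\tr Z^*$, and therefore
\[
\frac{d}{ds}J(Y_1+sI)=\tr Z^*-P_s^2\bullet X^*\le0 .
\]
Thus $J(Y_2)\le J(Y_1)$. The definition of $J$ is symmetric in the pairs $(X,X^*)$ and $(Z,Z^*)$, so the same argument shows $J(Y_1)\le J(Y)$. Moving $x_i$ to the nearest point of $[\alpha,\beta]$ brings it closer to every $\xi_j$ without passing it. This increases no term of \eqref{Jij}, which proves the first claim.

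Since $\tr P_s\le n/s$, we have $ns_2\le n^2/\tau_Z\le\tau_X$, and so $\tr Y_2\le2\tau_X$. The third step of $\RC$ adds at most $n\alpha\le\tau_X$ to the trace, and at most $n/\beta\le\tau_Z$ to the trace of the inverse.
\end{proof}

Within a cycle, we set
\[
E_t:=\|U_t-X^*\|_M^2+\|V_t-Z^*\|_{M^{-1}}^2 .
\]
Steps 2(a) and 2(b) use different metrics, one-sided and two-sided. Inequality \eqref{amgm} makes them compatible.

\begin{LEMM}\label{lem:step}
If $B_t=B_t^\circ$, then $E_{t+1}\le E_t-2J(X_t)$.
\end{LEMM}

\begin{proof}
We omit the index $t$. For $P,Q\in\Sn$, let $\hat P:=P-U$, $\hat Q:=Q-V$ and
\[
\Phi(P,Q):=\|\hat P\|_M^2+\|\hat Q\|_{M^{-1}}^2,\qquad
a(P,Q):=(P-B)\bullet(Q-W)-(P-X)\bullet(Q-Z).
\]
We use the inequality $4\langle x,y\rangle\le\|x+y\|^2$ in two inner products. By Step 2(a), $M(P-B)+(Q-W)=M\hat P+\hat Q$. Hence
\[
4(P-B)\bullet(Q-W)\le\|M\hat P+\hat Q\|_{M^{-1}}^2=\Phi(P,Q)+2\hat P\bullet\hat Q .
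\]
By Step 2(b), $N(P-X)N-(Q-Z)=N\hat PN-\hat Q$. Hence, by \eqref{amgm} for $M$ and for $M^{-1}$,
\begin{align*}
-4(P-X)\bullet(Q-Z)&\le\|N^{-1/2}(N\hat PN-\hat Q)N^{-1/2}\|^2\\
&=\hat P\bullet N\hat PN+\hat Q\bullet N^{-1}\hat QN^{-1}-2\hat P\bullet\hat Q
\le\Phi(P,Q)-2\hat P\bullet\hat Q .
\end{align*}
Adding the two estimates shows that $\Phi-2a\ge0$ on $\Sn\times\Sn$.

The term $P\bullet Q$ cancels in $a$, so
\[
a(P,Q)=-P\bullet(\sym W-Z)-Q\bullet(\sym B-X)+\text{const}.
\]
Thus $\Phi-2a$ has the same quadratic part as $\Phi$, and Step 2(c) computes its minimizer. As the minimum is nonnegative,
\[
\Phi(P,Q)-2a(P,Q)\ge\|P-U_{t+1}\|_M^2+\|Q-V_{t+1}\|_{M^{-1}}^2 .
\]
Now take $(P,Q)=(X^*,Z^*)$. Since $W\in\partial\phi(B)$, inequality \eqref{mono} gives $a(X^*,Z^*)\ge J(X)$.
\end{proof}

\begin{LEMM}\label{lem:cycle}
Conditionally on the history up to Step 1 of cycle $l$, we have $\E\,J(X^{l+1})\le\frac14J(X^l)$.
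\end{LEMM}

\begin{proof}
We first bound $d:=\|B_t^\circ-U_t\|_M$. Apply \eqref{mono} to $B_t^\circ$ and $V_t+M(U_t-B_t^\circ)$, and expand the product. This gives
\[
d^2\le(U_t-X^*)\bullet(V_t-Z^*)+d\big(\|U_t-X^*\|_M+\|V_t-Z^*\|_{M^{-1}}\big)\le\tfrac12E_t+d\sqrt{2E_t},
\]
and so $d\le2\sqrt{E_t}$.

Next let $\Delta:=B_t-B_t^\circ$. Using $B_t$ in place of $B_t^\circ$ leaves $X_t$ unchanged. It adds $D:=\LC_M^{-1}(\sym(M\Delta))$ to $U_{t+1}$ and $D':=-\LC_{M^{-1}}^{-1}(\sym\Delta)$ to $V_{t+1}$. We have $\|D\|_M^2=D\bullet M\Delta$ and $\|D'\|_{M^{-1}}^2=-D'\bullet\Delta$. By the Cauchy--Schwarz inequality, both $\|D\|_M$ and $\|D'\|_{M^{-1}}$ are at most $\|\Delta\|_M$.

Put $\Theta_t:=\big(E_t+2\sum_{s<t}J(X_s)\big)^{1/2}$. Lemma~\ref{lem:step} and the triangle inequality give $\Theta_{t+1}\le\Theta_t+\sqrt2\,\|\Delta\|_M$. By \eqref{tol}, the bound $d\le2\Theta_t$ and Minkowski's inequality,
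\[
\E_t\,\Theta_{t+1}^2\le\Big(1+\frac{2\sqrt2}{10T}\Big)^2\Theta_t^2 .
\]
Since $e^{2\sqrt2/5}<2$, it follows that $\E\,\Theta_T^2\le2E_0$. By \eqref{key} and the choice of $M$,
\[
E_0=\frac{\|X^l-X^*\|_{Z^l}^2}{\sqrt{\alpha\beta}}+\sqrt{\alpha\beta}\,\|Z^l-Z^*\|_{X^l}^2\le2\sqrt\kappa\,J(X^l).
\]
Finally, Lemma~\ref{lem:restart} and the convexity of $J$ yield
\[
\E\,J(X^{l+1})\le\frac1T\,\E\sum_{t<T}J(X_t)\le\frac{\E\,\Theta_T^2}{2T}\le\frac{2\sqrt\kappa}{T}J(X^l)\le\frac14J(X^l).\qedhere
\]
\end{proof}

\begin{LEMM}\label{lem:stop}
We have $\eta_l\le2\kappa\sqrt{J(X^l)}$. Conversely, $\eta_l\le\frac12$ implies $J(X^l)\le8\eta_l^2$. The second statement holds even if $X^*$ violates the bounds in Assumption~\ref{assm}.
\end{LEMM}

\begin{proof}
We omit the index $l$ and write $J:=J(X)$. Note that $\alpha I\preceq X\preceq\beta I$ by the definition of $\RC$. Let $X+D$ be the proximal point in Step 1, so that $\|D\|=\alpha\eta$ and $Z-D/(\alpha\beta)\in\partial\phi(X+D)$. Expanding \eqref{mono} for this pair gives
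\begin{equation}\label{res}
J+\eta^2/\kappa\le\eta\big(\alpha\|Z-Z^*\|+\beta^{-1}\|X-X^*\|\big).
\end{equation}
By \eqref{frob}, the right-hand side is at most $2\eta\sqrt J$. This proves the first statement.

For the second, let $Y:=Z^{1/2}X^*Z^{1/2}$, with eigenvalues $y_i$, and let $j_i:=y_i+y_i^{-1}-2$. The bounds on $X$ alone give $\alpha\|Z-Z^*\|\le\|I-Y^{-1}\|$ and $\beta^{-1}\|X-X^*\|\le\|I-Y\|$. Moreover,
\[
\|I-Y\|^2+\|I-Y^{-1}\|^2=\sum_ij_i(j_i+2)\le J(J+2).
\]
So \eqref{res} implies $J\le\eta\sqrt{2J(J+2)}$, and hence $J\le2\eta^2(J+2)$. For $\eta\le\frac12$ this gives $J\le8\eta^2$.
\end{proof}

We can now state the main result.

\begin{THEO}\label{thm:main}
Under Assumption~\ref{assm}, Algorithm~\ref{alg} with $\varepsilon=0$ satisfies, after $l\lceil8\sqrt\kappa\,\rceil$ iterations,
\[
\E\,J(X^l)\le4^{-l}J(\bar X^0),\qquad
\E\|X^l-X^*\|^2\le\kappa^2\,4^{-l}\,\|\bar X^0-X^*\|^2 .
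\]
With $\varepsilon>0$, it returns a matrix $X$ with $J(X)\le\varepsilon^2$ after an expected number of $O(\log(2n\kappa/\varepsilon))$ cycles.
\end{THEO}

\begin{proof}
The first inequality follows from Lemmas~\ref{lem:restart} and \ref{lem:cycle}, and the second follows from it by \eqref{frob}. If $\varepsilon>0$, Lemma~\ref{lem:stop} shows that the output has $J(X)\le8\varepsilon^2/9$. To bound the stopping time, consider the run without the stopping test. Lemma~\ref{lem:stop}, the bound $J(\bar X^0)\le n\kappa$ and Markov's inequality give
\begin{equation}\label{tail}
\Pr(\eta_l\ge\varepsilon/3)\le36\,n\kappa^3\,4^{-l}\varepsilon^{-2}.
\end{equation}
Summing the minimum of this bound and $1$ over $l$ proves the last claim.
\end{proof}

For $\bar X^0=\alpha I$ we have $\|\bar X^0-X^*\|\le\|X^*\|$. So $\lceil8\sqrt\kappa\,\rceil\lceil\log_2(\kappa/\varepsilon)\rceil$ iterations give $\E\|X^l-X^*\|^2\le\varepsilon^2\|X^*\|^2$, independently of $n$, $H$, the exponents $p_h$ and the linear maps.

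\section{Computational cost}\label{sec:cost}

\subsection{Problems with an inexpensive proximal map}

Let $\cp\ge n^2$ bound the cost of evaluating $\prox_{s\phi}$ for any $s>0$. We have $\cp=O(n^2)$ for \eqref{l1} and for $\ell_2$-norms on disjoint blocks. Sorting gives $\cp=O(n^2\log n)$ for the block $\ell_\infty$ and multi-task models, and for the hidden clustering model without linear constraints~\cite{Lin}.

An accelerated gradient method for \eqref{proj} would take $\widetilde O(\sqrt\kappa)$ matrix products and cancel our gain. We use Peaceman--Rachford splitting instead, and update one random row in the eigenbasis of $M$ at a time. Random block updates of such iterations are studied by Combettes and Pesquet~\cite{CP}, and sampling of eigenvectors by Kovalev et al.~\cite{KGGR}. The probabilities below favor both ends of the spectrum.

Write $M=\sum_i\omega_iu_iu_i^\top$ with orthonormal $u_i$, and set
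\[
\sigma:=\sqrt{\frac{\tr M}{\tr M^{-1}}},\qquad
w_i:=\frac{(\sigma+\omega_i)^2}{4\sigma\omega_i},\qquad
\Gamma:=\sum_iw_i=\frac{n+\sqrt{\tr M\,\tr M^{-1}}}2 .
\]
Starting from $B=U$, repeat the following step. Draw $i$ with probability $w_i/\Gamma$ and replace $B$ by $B^+$, where
\begin{equation}\label{inner}
P:=\prox_{\phi/\sigma}\big(B+\sigma^{-1}(V+M(U-B))\big),\qquad
B^+:=B+\frac{2\sigma}{\sigma+\omega_i}\,u_iu_i^\top(P-B).
\end{equation}
Both $B$ and $MB$ change by a matrix of rank one, so a step costs $O(\cp)$ operations.

\begin{LEMM}\label{lem:inner}
Let $B^\circ:=\mathcal B_M(U,V)$. For every $B$, the step \eqref{inner} satisfies
\[
\E\|B^+-B^\circ\|_M^2\le(1-\Gamma^{-1})\,\|B-B^\circ\|_M^2 .
\]
\end{LEMM}

\begin{proof}
Let $Y$ be the argument of the proximal map in \eqref{inner}. Let $B':=B+2\sigma(\sigma I+M)^{-1}(P-B)$ be the result of updating all rows. Then
\[
\sigma Y=(\sigma I-M)B+V+MU,\qquad(\sigma I+M)B'=\sigma(2P-Y)+V+MU .
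\]
For $B=B^\circ$ we get $P=B'=B^\circ$. The reflection $Y\mapsto2\prox_{\phi/\sigma}(Y)-Y$ is nonexpansive, so
\[
\|(\sigma I+M)(B'-B^\circ)\|\le\|(\sigma I-M)(B-B^\circ)\| .
\]
Put $e_i:=\|u_i^\top(B-B^\circ)\|^2$ and $e_i':=\|u_i^\top(B'-B^\circ)\|^2$. Since $(\sigma-\omega_i)^2=(\sigma+\omega_i)^2-4\sigma\omega_i$, the last inequality becomes
\[
\sum_iw_i\omega_i(e_i'-e_i)\le-\sum_i\omega_ie_i=-\|B-B^\circ\|_M^2 .
\]
Drawing $i$ replaces $e_i$ by $e_i'$ and leaves the other $e_j$ unchanged. So the left-hand side is $\Gamma$ times the expected change of $\|B-B^\circ\|_M^2$.
\end{proof}

\begin{THEO}\label{thm:cost}
Under Assumption~\ref{assm}, Algorithm~\ref{alg} with the procedure \eqref{inner} returns $X$ with $J(X)\le\varepsilon^2$ after an expected number of
\[
O\Big(n\,\cp\sqrt{\kappa\bar\kappa}\,\log(2\kappa)\log\frac{2n\kappa}{\varepsilon}\Big)
\]
operations. It stores $O(1)$ matrices of order $n$.
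\end{THEO}

\begin{proof}
By Lemma~\ref{lem:restart}, $\tr M\,\tr M^{-1}=\tr X^l\,\tr Z^l\le6n^2\bar\kappa$ in every cycle, so $\Gamma\le2n\sqrt{\bar\kappa}$. By Lemma~\ref{lem:inner}, $\lceil2\Gamma\log(10T)\rceil$ steps from $B=U_t$ achieve \eqref{tol}. An iteration thus costs $O(n\,\cp\sqrt{\bar\kappa}\log(2\kappa))$ operations, which includes its $O(n^3)$ part. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{The graphical lasso}

The number $\bar\kappa$ involves only the averages of the eigenvalues of $X^*$ and $Z^*$. The $\ell_1$-penalty controls both averages.

\begin{CORO}\label{cor:glasso}
In \eqref{l1}, let $C\succeq0$ have unit diagonal, let $0<\lambda\le1$, and let $\Omega$ be arbitrary. Given $\alpha$ and $\beta$, a matrix with $J(X)\le\varepsilon^2$ is found in $\widetilde O(n^3\sqrt{\kappa/\lambda})$ expected operations. With no information on $X^*$, it is found in
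\[
O\Big(\frac{n^4}{\lambda}\,\log\frac{2n}\lambda\,\log\frac{2n}{\lambda\varepsilon}\Big)
\]
expected operations.
\end{CORO}

\begin{proof}
The objective is at least $\lambda\tr X-\log\det X$, so $X^*$ exists. We use a standard estimate (compare \cite{ABE,Lu}). The optimality condition gives $Z^*_{ij}=C_{ij}+\lambda\sign X^*_{ij}$ wherever $X^*_{ij}\ne0$. Therefore
\[
\tr Z^*=n(1+\lambda)\le2n,\qquad
n=Z^*\bullet X^*=C\bullet X^*+\lambda\sum_{i,j}|X^*_{ij}|\ge\lambda\tr X^* .
\]
We may take $\tau_Z=2n$ and $\tau_X=n/\lambda$, so $\bar\kappa=2/\lambda$. The values $\alpha=1/(2n)$ and $\beta=n/\lambda$ are then always valid, and they give $\sqrt{\kappa\bar\kappa}=2n/\lambda$. Both claims follow from Theorem~\ref{thm:cost}.
\end{proof}

The first bound also holds for the true condition number $\kappa^*$ of $X^*$ when $\alpha$ and $\beta$ are unknown. For $j=0,1,\dots$ and $i=0,\dots,j$, run the algorithm with $\alpha=2^{-i}/(1+\lambda)$ and $\beta=2^j\alpha$ until the right-hand side of \eqref{tail} falls below $1/4$. By Lemma~\ref{lem:stop}, any output is correct. The cost estimate for an iteration holds in every run, since $n\alpha\le\tau_X$ and $n/\beta\le\tau_Z$. As $1/(1+\lambda)$ is the harmonic mean of the eigenvalues of $X^*$, each level $j\ge\log_2\kappa^*+2$ contains a valid pair and succeeds with probability at least $3/4$. The cost of level $j$ grows like $2^{j/2}$ times a polynomial in $j$. The search therefore adds a factor $O(\log(2\kappa^*))$ to the expected cost.

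\subsection{Covariance selection}

For $\lambda=0$ the projection can be computed exactly, and no trace bound is needed.

\begin{CORO}\label{cor:covsel}
In \eqref{l1}, let $\lambda=0$ and $d_j:=\#\{i:(i,j)\notin\Omega\}$. Under Assumption~\ref{assm}, a matrix with $J(X)\le\varepsilon^2$ is found deterministically in
\[
O\Big(\big(\sqrt\kappa\,n^3+\textstyle\sum_jd_j^3\big)\log(2n\kappa/\varepsilon)\Big)
\]
operations. This is $\widetilde O(\sqrt\kappa\,n^3)$ if all $d_j\le n^{2/3}$, and $\widetilde O((\sqrt\kappa+n)n^3)$ for every $\Omega$.
\end{CORO}

\begin{proof}
The $j$th column of \eqref{proj} solves a linear system whose matrix is a principal submatrix of $M$ of order $d_j$. Since $M$ is fixed during a cycle, these submatrices are factorized once per cycle. Each iteration then needs $O(\sum_jd_j^2)=O(n^3)$ operations for the projection. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

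We first define the class of methods. An \emph{entrywise map} sends matrices $A^1,\dots,A^s$ to the matrix with entries $g(A^1_{ij},\dots,A^s_{ij})$, where $g$ is any function. For $\VC\subseteq\R^{n\times n}$, let $\alg(\VC)$ be the smallest linear space that contains $\VC$ and $I$ and is closed under products and transposition. Let $\col(\VC)$ be the smallest set that contains $\VC$ and is closed under entrywise maps and under left multiplication by elements of $\VC$. For an instance of \eqref{l1} and a starting point $\bar X^0$, put
\[
\VC_0:=\alg(\{C,\mathbf 1_\Omega,\bar X^0\}),\qquad\VC_{k+1}:=\alg(\col(\VC_k)),
\]
where $\mathbf 1_\Omega$ is the indicator matrix of $\Omega$. A method is \emph{columnwise} if its iterate after $k$ iterations lies in $\VC_k$. Its step lengths and entrywise maps may depend on the instance in any way.

The space $\VC_k$ contains all spectral functions of its symmetric elements, including inverses. It contains $\LC_M^{-1}(A)$ along with $M$ and $A$, because $\LC_M^{-1}$ is a polynomial in $\LC_M$. The set $\col(\VC_k)$ is a linear space, hence closed. It contains $\mathcal B_M(U,V)$ for $M,U,V\in\VC_k$, because the proximal gradient method for \eqref{proj} converges and uses only entrywise maps and left multiplication by $M$.

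Thus DSPG, accelerated proximal gradient methods, ADMM, and Algorithm~\ref{alg} with exact projections are columnwise when initialized in $\VC_0$. Methods that treat indices in a sequential or random order are not covered.

Our hard instance hides a chain like that of Nesterov~\cite{Nes04} in a parity construction of the kind used for the Weisfeiler--Leman algorithm~\cite{CFI,Furer}. Lichter et al.~\cite{LPS} studied the alternation of matrix algebras with entrywise refinement in that setting. Here we must also allow exact column subproblems and control the condition number of the solution.

Fix $\kappa>16$ and $k\ge0$, and let $m:=4k+3$. A \emph{site} is a pair $(t,\pm)$ with $0\le t\le m+1$. For $0\le t\le m$, \emph{cell} $t$ consists of the four sites $(t,\pm)$ and $(t+1,\pm)$. We use the following edge sets, identified with their adjacency matrices on the sites:
\begin{itemize}
\item the \emph{rung} $L_t$ joins $(t,+)$ to $(t,-)$, and it is \emph{interior} if $1\le t\le m$;
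\item $R_t$ joins $(t,\pm)$ to $(t+1,\pm)$, and $K_t$ joins $(t,\pm)$ to $(t+1,\mp)$.
\end{itemize}
Each site carries four indices, labeled by $\mathbb F_2^2$, so $n=8(m+2)=32k+40$. For $a\in\mathbb F_2^2$, let $\chi_a(x,y):=(-1)^{a\cdot(x+y)}$ and $\Pi_a:=\chi_a/4$. The $\Pi_a$ are mutually orthogonal projections of rank one with sum $I$. Let $a_t:=(1,0)$ for even $t$ and $a_t:=(0,1)$ for odd $t$, and let $e:=(1,1)=a_{t-1}+a_t$.

For a set $O$ of cells and sites $u,v$, define $\Lambda_O(u,v)\subseteq\mathbb F_2^2$ as follows. It is all of $\mathbb F_2^2$ if $u=v$. Otherwise it consists of
\begin{itemize}
\item the element $0$;
\item the element $e$, if $uv$ is an interior rung;
\item the element $a_t$, for each cell $t$ containing $u$ and $v$ such that $t\in O$ or $u,v$ have the same sign.
\end{itemize}
Let $\WC_O$ be the space of matrices whose block $(u,v)$ lies in the span of $\{\Pi_a:a\in\Lambda_O(u,v)\}$ for all $u,v$. Let $O^+$ consist of the cells in $O$ and their neighbors.

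\begin{LEMM}\label{lem:spread}
We have $\alg(\WC_O)=\WC_O$ and $\col(\WC_O)\subseteq\WC_{O^+}$.
\end{LEMM}

\begin{proof}
For fixed $a$, the condition $a\in\Lambda_O(u,v)$ is an equivalence relation on the sites. Indeed, the rungs are disjoint, and so are cells of equal parity. Since $\Pi_a\Pi_{a'}=0$ for $a\ne a'$, the first claim follows.

If $\Lambda$ is a subgroup of $\mathbb F_2^2$, the span of $\{\Pi_a:a\in\Lambda\}$ consists of the blocks whose entry $(x,y)$ depends only on $(\chi_a(x,y))_{a\in\Lambda}$. This span is closed under entrywise maps. The set $\Lambda_O(u,v)$ is a subgroup unless $uv$ is an interior rung with exactly one of its two cells in $O$.

Let $\Lambda_{\rm all}$ correspond to the set of all cells. Put $\Lambda'(u,v):=\Lambda_{\rm all}(u,v)$ if $v$ lies in a cell of $O$, and $\Lambda'(u,v):=\Lambda_O(u,v)$ otherwise. Let $\WC'$ be the corresponding space. Then $\WC_O\subseteq\WC'\subseteq\WC_{O^+}$. Every $\Lambda'(u,v)$ is a subgroup, so $\WC'$ is closed under entrywise maps. If $a\in\Lambda_O(u,w)\cap\Lambda'(w,v)$, then $a\in\Lambda'(u,v)$, by transitivity for $\Lambda_{\rm all}$ or for $\Lambda_O$ according to $v$. So $\WC'$ is closed under left multiplication by $\WC_O$, and it contains $\col(\WC_O)$.
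\end{proof}

Next we construct the instance. Put $r:=1-4/\sqrt\kappa$, $q:=-r$, $\delta:=(\kappa n)^{-2}$ and
\[
G_t:=\delta q^t(L_t+qL_{t+1})\otimes\Pi_{a_t},\qquad G:=\sum_{t=0}^mG_t .
\]

\begin{LEMM}\label{lem:plant}
There is a matrix $\bar X^0\in\WC_\emptyset$ such that $X^*:=\bar X^0+G$ has at most $16$ nonzero entries in each row, and both $\bar X^0$ and $X^*$ have their spectra in $[2/\kappa,2]$. The matrix $X^*$ solves a graphical lasso problem with $\lambda=n^{-2}$, and also a covariance selection problem. In both problems, $C\succ0$ and $C,\mathbf 1_\Omega\in\WC_{\{0,m\}}$.
\end{LEMM}

\begin{proof}
\emph{The solution.} Let $\rho:=\sqrt{2r/(1+r^2)}$. Then $1-\rho\ge(1-\rho^2)/2\ge(1-r)^2/4=4/\kappa$. Define
\[
A:=I+\rho\sum_{t=0}^mR_t\otimes\Pi_{a_t}+2\delta\sum_{t=1}^mL_t\otimes(\Pi_0+\Pi_e)\ \in\WC_\emptyset .
\]
Let $\mathcal H_t$ be the tensor product of the coordinate space of cell $t$ with the range of $\Pi_{a_t}$. These spaces are mutually orthogonal, and $A$ acts on $\mathcal H_t$ as $I+\rho R_t$. We have $\|A-I\|_{\op}\le\rho+2\delta$ and $\|G\|_{\op}\le\delta$. In particular, $A$ has its spectrum in $[2/\kappa,2]$. Put
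\[
S:=A^{-1/2}GA^{-1/2},\qquad\bar X^0:=A^{1/2}(I+S^2)^{1/2}A^{1/2}.
\]
The matrix $S$ vanishes on the orthogonal complement of $\bigoplus_t\mathcal H_t$, preserves each $\mathcal H_t$, and exchanges the two signs of the sites. Hence $S^2$ and $\bar X^0-A$ belong to $\WC_\emptyset$, and their nonzero blocks lie on the diagonal and on the edges of the $R_t$.

Also $\|\bar X^0-A\|_{\op}\le\|S\|_{\op}^2\le\delta^2\kappa^2\le\delta$. So $\bar X^0$ and $X^*$ lie within $\rho+4\delta\le1-2/\kappa$ of $I$, which proves the spectral bounds. Each block row of $X^*$ has at most four nonzero blocks. Since $(I+S^2)^{1/2}+S$ has inverse $(I+S^2)^{1/2}-S$,
\begin{equation}\label{Zstar}
Z^*=A^{-1/2}(I+S^2)^{1/2}A^{-1/2}-D,\qquad D:=A^{-1}GA^{-1}.
\end{equation}
The first term of $Z^*$ belongs to $\WC_\emptyset$, and $\|D\|_{\op}\le\delta\kappa^2=n^{-2}$.

\emph{The supports.} On cell $t$ we have $(I+\rho R_t)^{-1}=(I-\rho R_t)/(1-\rho^2)$ and
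\[
(I-\rho R_t)(L_t+qL_{t+1})(I-\rho R_t)=(1+\rho^2q)L_t+(q+\rho^2)L_{t+1}-\rho(1+q)K_t .
\]
The choice of $\rho$ means that $q+\rho^2=-q(1+\rho^2q)$. Therefore, for some scalars $c$ and $c'$,
\[
D=\sum_{t=0}^mq^t\big(c\,(L_t-qL_{t+1})+c'K_t\big)\otimes\Pi_{a_t}.
\]
On an interior rung $L_t$, the entries of $X^*$ and of $D$ are respectively
\begin{equation}\label{rung}
\tfrac\delta4(1+\chi_e)(2+q^t\chi_{a_t})\qquad\text{and}\qquad\tfrac c4\,q^t\chi_{a_t}(1-\chi_e),
\end{equation}
with products taken entrywise. Their supports are disjoint. On the edges of $K_t$ the blocks of $X^*$ vanish. Let $D'$ be obtained from $D$ by deleting the blocks on $L_0$ and $L_{m+1}$. Then $D'$ vanishes wherever $X^*$ does not, and $|D'_{ij}|\le n^{-2}$. By \eqref{Zstar}, $Z^*+D'\in\WC_{\{0,m\}}$.

By \eqref{rung}, the entrywise sign of $X^*$ on an interior rung is $(1+\chi_e)/2$. Every other block of $X^*$ lies in the span belonging to the subgroup $\Lambda_{\{0,m\}}(u,v)$. Consequently $\sign X^*$ and the indicator matrix of the zeros of $X^*$ belong to $\WC_{\{0,m\}}$.

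\emph{The data.} For the graphical lasso, take $\lambda:=n^{-2}$ and $C:=Z^*+D'-\lambda\sign X^*$. Then $Z^*-C$ is a subgradient of $\lambda\sum_{i,j}|X_{ij}|$ at $X^*$. For covariance selection, let $\Omega$ be the set of zeros of $X^*$ and take $C:=Z^*+D'$. Then $Z^*-C$ is supported on $\Omega$. So $X^*$ is optimal in both cases. Finally, $\|C-Z^*\|_{\op}\le n\cdot n^{-2}<\frac12$ and $Z^*\succeq\frac12I$, so $C\succ0$.
\end{proof}

\begin{THEO}\label{thm:lower}
Let $\kappa>16$, $k\ge0$ and $n=32k+40$. For both problems of Lemma~\ref{lem:plant}, the $k$th iterate $X$ of every columnwise method satisfies
\[
\|X-X^*\|\ge\frac1{\sqrt2}\Big(1-\frac4{\sqrt\kappa}\Big)^{k+1}\|\bar X^0-X^*\| .
\]
Moreover, $\|\bar X^0-X^*\|\ge(\kappa n)^{-3}\|X^*\|$.
\end{THEO}

\begin{proof}
By Lemmas~\ref{lem:spread} and \ref{lem:plant}, $X-\bar X^0\in\WC_O$, where $O$ consists of all cells except $k+1,\dots,3k+2$. For these excepted cells $t$, the matrix $G_t$ is orthogonal to $\WC_O$. The $G_t$ are also mutually orthogonal, and $\|G_t\|=r^t\|G_0\|$. Since $X-X^*=(X-\bar X^0)-G$,
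\[
\|X-X^*\|^2\ge\sum_{t=k+1}^{3k+2}\|G_t\|^2=r^{2k+2}\sum_{t=0}^{2k+1}\|G_t\|^2\ge\tfrac12r^{2k+2}\|G\|^2 .
\]
The last claim follows from $\|G\|\ge\delta$ and $\|X^*\|\le2\sqrt n$.
\end{proof}

Take $\kappa\ge25$ and $\varepsilon\le1/\kappa$. Theorems~\ref{thm:main} and \ref{thm:lower} show that, in the worst case over all orders $n$, the best columnwise method needs $\Theta(\sqrt\kappa\log(1/\varepsilon))$ iterations to reduce the distance to $X^*$ by the factor $\varepsilon$.

\section{Conclusion}\label{sec:concl}

A projection in a one-sided metric lowers the iteration bound for \eqref{primal} from $\widetilde O(\kappa)$ to $\widetilde O(\sqrt\kappa)$, and this order is optimal for columnwise methods. When Euclidean proximal maps are inexpensive, the operation count improves by the factor $\sqrt{\kappa/\bar\kappa}$, up to logarithms. For the graphical lasso with a fixed penalty, this is the full factor $\sqrt\kappa$.

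Three questions remain. Theorem~\ref{thm:cost} uses the proximal map of the whole function $\phi$, which can be expensive for overlapping norms or general linear constraints, whereas DSPG handles the $H$ terms separately. We do not know whether the factor $\sqrt{\bar\kappa}$ in that theorem can be removed. Finally, our results are theoretical, and the method has not yet been compared numerically with existing solvers.

\end{document}
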